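# Reflections on Termination of Almost-Linear Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies loops in linear integer arithmetic whose update is linear only up to a bounded error, as happens with integer division or nondeterministic digits. Call an algebraic number *absorbing* if all its conjugates lie in the open unit disc, or if one of its powers is conjugate to a Pisot number. Call a loop *tame* if its errors occur only along absorbing eigenvalues and each remaining eigenvalue has a totally real power. We prove three results. First, every loop in linear integer arithmetic has a computable best tame abstraction. Second, termination of tame loops is decidable. Restricting the abstractions to rational eigenvalues yields a monotone conditional termination analysis strictly stronger than that of Zhu and Kincaid. Third, we classify rational matrices $A$ with real spectrum by the loops within bounded distance of $x:=Ax$. Termination is decidable if all eigenvalues are absorbing, except possibly a single eigenvalue $\pm1$. It is undecidable if $1$ and $-1$ have total multiplicity at least two. In the remaining cases we prove hardness for a problem of Mahler type, but not undecidability. The first case is exactly the one in which non-termination is always witnessed by a linear recurrence sequence.

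## 1 Introduction

Zhu and Kincaid [21] showed that every loop expressed in linear integer arithmetic (LIA) has a best deterministic affine model, and used it to analyze termination. Such a model consists of exact equations, so one rounding operation can destroy it. Many loops instead have the form

$$\textbf{while } \text{some } e\in E \text{ satisfies } G_e(x) \textbf{ do } \text{choose such an } e;\ \ x:=Ax+e \tag{$\dagger$}$$

where $x$ ranges over integer vectors, $A$ is a rational matrix, $E$ is a finite set of *errors*, and each $G_e$ is an LIA formula. Which eigenvalues can tolerate such errors without losing best abstractions and decidability? Not all can, since for $A=I$ the form (†) includes counter machines. We show that the answer is governed by Pisot numbers.

**Example 1.** Consider the following loops.

```
(a) while (lo < hi) do              (b) while (x <= y) do
      m := floor((lo + hi) / 2)           choose d in {0, 1}
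      if (*) lo := m + 1                  x := 3x + d
      else   hi := m                      y := 2y + d
```

Loop (a) satisfies no affine equation, and loop (b) satisfies only $x'-y'=3x-2y$. In both cases the best deterministic affine model has dimension zero, and the analysis of [21] returns *false*.

In (a), however, $n=\mathit{hi}-\mathit{lo}$ satisfies $n'=n/2+e$ with $e\in\{0,-\frac12,-1\}$. A contraction drives every run into a fixed finite set, where termination can be checked by search.

In (b), each variable either stays small, so that it can be tracked exactly, or grows so large that the errors can no longer affect its sign or growth rate. A finite automaton therefore describes the eventual behavior of the guard. It gives the termination precondition $x\ge1\lor(x=0\land y<0)$. ∎

The results appear in the following order. Section 3 defines tame loops and shows that every transition formula has a best tame abstraction. Section 4 replaces the exponentially growing part of a tame loop by a finite automaton. Section 5 uses this automaton to decide termination of tame loops and, with rational eigenvalues, to obtain a monotone conditional analysis. Section 6 treats errors along non-absorbing eigenvalues that have a totally real power. Two proofs are deferred to the appendix. The algorithms have not been implemented.

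## 2 Preliminaries

Linear spaces are finite-dimensional over $\mathbb Q$, and $X^\star$ is the dual of $X$. *Conjugate* means Galois conjugate. A **Pisot number** is a real algebraic integer greater than 1 whose other conjugates have modulus less than 1. Examples are the integers $2,3,\dots$ and the golden ratio. An algebraic number is

- **contracting** if all its conjugates have modulus less than 1;
- **absorbing** if it is contracting, or some positive power of it is conjugate to a Pisot number;
- **periodic real** if some positive power of it has only real conjugates.

A rational $\lambda$ is absorbing iff $|\lambda|<1$ or $\lambda$ is an integer with $|\lambda|\ge2$.

These properties are decidable. For $\lambda$ of degree $d$, let $N_d$ be a common multiple of the orders of all roots of unity of degree at most $d^2$. Two conjugates of $\lambda$ whose $M$th powers agree for some $M\ge1$ have the same $N_d$th power. Hence, if any exponent witnesses the second or third definition, then every positive multiple of $2N_d$ does.

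Let $S$ be the shift operator on sequences. A sequence $x$ of vectors is **linear-recurrent** if $p(S)x=0$ for some non-zero $p\in\mathbb Q[t]$. Such a sequence is ultimately periodic if it takes finitely many values. The next fact goes back to Fatou.

**Lemma 1.** *A rational linear-recurrent sequence $x$ with bounded denominators satisfies $q(S)x=0$ for some monic $q\in\mathbb Z[t]$.*

*Proof.* Every integer combination of shifts of $x$ is determined by its first $\deg p$ terms, which lie in a fixed lattice. The group generated by the shifts is therefore finitely generated, so some shift is an integer combination of earlier ones. ∎

### 2.1 Transition formulas

A **transition formula** is an LIA formula $F(x,x')$, identified with a subset of $\mathbb Z^n\times\mathbb Z^n$. Its state space is $\mathbb Q^n$. A **run** of a relation is an *infinite* sequence of states in which consecutive states are related, and $F$ **terminates** if it has no run. We write $F^N$ for the $N$-fold composition of $F$, and $s[F]$ for $\{(s(x),s(x')):(x,x')\in F\}$.

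Following [21], a **simulation** $s:F\to U$ is a linear map with $s[F]\subseteq U$, and $\langle U,s\rangle$ is then an **abstraction** of $F$. Given a class of formulas, an abstraction $\langle U,s\rangle$ in the class is a **reflection** if every abstraction $\langle V,t\rangle$ in the class satisfies $t=\bar t\circ s$ for a unique simulation $\bar t:U\to V$.

We use the following known results.

- **(R1)** An LIA-definable set is effectively a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_r$ [11].
- **(R2)** It is decidable whether a convex semialgebraic set, given by a formula with algebraic coefficients, contains an integer point [15].
- **(R3)** Given an LIA formula $G$ and an integer matrix $A$ with integer eigenvalues, one can compute a periodic sequence of LIA formulas $H_k$ such that, for each integer vector $z$, $G(A^kz)\Leftrightarrow H_k(z)$ for all large $k$ [21, §4].
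- **(R4)** The computable operator $\mathit{mp}$ of [21, §5] maps transition formulas to LIA formulas. It is *sound*: no run of $F$ starts in $\mathit{mp}(F)$. It is *monotone*: $F_1\models F_2$ implies $\mathit{mp}(F_2)\models \mathit{mp}(F_1)$.

## 3 Almost-linear abstractions of transition formulas

A **model** of $F$ consists of linear maps $s_1,s_2$ on its state space and rational square matrices $A_1,A_2$ such that

1. $s_1(x')-A_1s_1(x)$ is *bounded* on $F$, and the eigenvalues of $A_1$ are absorbing;
2. $s_2(x')-A_2s_2(x)$ is *constant* on $F$, and the eigenvalues of $A_2$ are periodic real.

We call $F$ **tame** if it has a model with $(s_1,s_2)$ injective. We call it **$\mathbb Q$-tame** if it has such a model with only rational eigenvalues. The guard and the choice of error may depend on all variables through arbitrary LIA formulas.

**Theorem 1.** *Every transition formula has a tame reflection and a $\mathbb Q$-tame reflection. Both can be computed, together with injective models.*

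The rest of this section proves the theorem.

### 3.1 The coarse hull

**Lemma 2.** *Given $F$, one can compute a subspace $L_F\subseteq\mathbb Q^{2n}$ and transitions $b_1,\dots,b_r\in F$ such that $F\subseteq\bigcup_i(b_i+L_F)$, and a linear functional is bounded on $F$ iff it vanishes on $L_F$. Every simulation $s:F\to U$ satisfies $s[L_F]\subseteq L_U$.*

*Proof.* Apply (R1). Let the $b_i$ be the base points and let $L_F$ be the span of all the periods. For the last claim, a functional that vanishes on $L_U$ is bounded on $U$. Its pullback is then bounded on $F$, and so vanishes on $L_F$. ∎

The **coarse hull** of $F$ is the relation $\widehat F=F+L_F$ on $\mathbb Q^n$. It is a finite union of parallel affine spaces. By Lemma 2, we can compute the following spaces of pairs of functionals:

$$R_1=\{(f,g): f(x')-g(x)\text{ is bounded on }F\},$$
$$R_2=\{(f,g): f(x')-g(x)\text{ is constant on }F\}.$$

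### 3.2 Reflections via the dual space

Let $R\subseteq X^\star\times X^\star$ be a subspace. Let $\Sigma$ be a decidable set of algebraic numbers that contains 0 and is closed under conjugation. A **solution** for $(R,\Sigma)$ is a pair of linear maps $\sigma:W\to X^\star$ and $T:W\to W$ such that the eigenvalues of $T$ lie in $\Sigma$ and $(\sigma w,\sigma Tw)\in R$ for all $w$.

**Lemma 3.** *One can compute a solution in which $\sigma$ is the inclusion of a subspace $\Lambda\subseteq X^\star$ containing the range of every solution.*

*Proof.* For a subspace $Y$, put $\mathrm{pre}(Y)=\{f:\exists g\in Y.\ (f,g)\in R\}$. Iterating $\mathrm{pre}$ from $X^\star$ reaches its greatest fixed point $D$, which contains the range of every solution. Iterating from $Z_0=0$ gives an increasing chain $Z_j$, whose limit satisfies $Z=\mathrm{pre}(Z)\subseteq D$.

Using a basis of $D$ adapted to this chain, choose a linear map $M:D\to D$ with $(f,Mf)\in R$ for all $f\in D$ and $MZ_{j+1}\subseteq Z_j$ for all $j$. Let $\Lambda$ be the sum of the primary components of $M$ whose eigenvalues lie in $\Sigma$. Its inclusion, together with $M|_\Lambda$, is a solution. Since $M$ is nilpotent on $Z$, we have $Z\subseteq\Lambda$.

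Let $Y=\{g\in D:(0,g)\in R\}$. If $Mf\in Z+Y$, then $f\in\mathrm{pre}(Z)=Z$. So $M$ induces an injection $D/Z\to D/(Z+Y)$, and counting dimensions gives $Y\subseteq Z$.

For any solution $(\sigma,T)$, the map $\sigma T-M\sigma$ has range in $Y\subseteq\Lambda$. The induced map $W\to D/\Lambda$ therefore intertwines two operators with no common eigenvalue, and must be zero. ∎

*Proof of Theorem 1.* Let $\Sigma_1$ be the set of absorbing numbers and $\Sigma_2$ the set of periodic real numbers. For the $\mathbb Q$-tame case, intersect both with $\mathbb Q$. The data $s_i,A_i$ form a model of $F$ exactly when each $(s_i^\star,A_i^\star)$ is a solution for $(R_i,\Sigma_i)$.

Let $\Lambda_i$ be given by Lemma 3. Let $s$ be an integer matrix whose rows form a basis of $\Lambda_1+\Lambda_2$, and put $U=s[F]$. The model of $F$ given by $\Lambda_1,\Lambda_2$ factors through $s$, and the factor is an injective model of $U$.

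Let $t:F\to V$ be a simulation, where $V$ has an injective model with maps $s_1,s_2$. Then $s_1t,s_2t$ give a model of $F$, so their rows lie in $\Lambda_1+\Lambda_2$. Since $(s_1,s_2)$ has a left inverse, the rows of $t$ lie there too. Hence $t=\bar ts$ for some $\bar t$. This map is unique because $s$ is surjective, and it is a simulation because $U=s[F]$. ∎

## 4 Asymptotic analysis of perturbed linear systems

An **exponential system** consists of an integer $n\times n$ matrix $A=\mathrm{diag}(A_P,A_X)$ and a finite set $E\subseteq\mathbb Z^n$ such that

- every eigenvalue of $A_P$ is conjugate to a Pisot number;
- the eigenvalues of $A_X$ are positive reals other than 1, and none is an eigenvalue of $A_P$;
- every $e\in E$ is zero in the coordinates of $A_X$.

An **orbit** is an integer sequence with $y_{k+1}-Ay_k\in E$ for all $k$. In the next theorem, an automaton that reads the errors takes the place of the periodic sequence in (R3).

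**Theorem 2.** *Given an exponential system and finitely many LIA formulas $G(y,u)$, one can compute a finite set $K$, a function $\delta:K\times E\to K$, and LIA formulas $G^a(u)$ for $a\in K$, with the following property. There are a set $\Omega\subseteq\mathbb Z^n$ and a surjection $\kappa:\Omega\to K$ such that:*

1. *Every orbit enters $\Omega$. If $y\in\Omega$ and $e\in E$, then $Ay+e\in\Omega$ and $\kappa(Ay+e)=\delta(\kappa(y),e)$.*
2. *For every orbit $(y_k)$ in $\Omega$ and every integer sequence $(u_k)$ of polynomial growth, $G(y_k,u_k)\Leftrightarrow G^{\kappa(y_k)}(u_k)$ for all large $k$.*

*If $A$ has rational eigenvalues, then $\Omega=\mathbb Z^n$ and the fibers of $\kappa$ are effectively LIA-definable.*

*Proof.* After quantifier elimination, every atom has the form $\ell(y)+r(u)\ge0$ or $m\mid\ell(y)+r(u)$. Here $\ell$ is linear, $r$ is affine, both have integer coefficients, and $m$ is a common modulus.

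Fix a functional $\ell$ from an inequality and an eigenvalue $\beta$ of $A$. Let $\pi_\beta$ be the projection onto the generalized $\beta$-eigenspace along the other generalized eigenspaces. For $0\le j\le n$ put

$$f_j=f_j^{\ell,\beta}=\ell\circ(A-\beta)^j\circ\pi_\beta .$$

Then $f_n=0$, $\ell=\sum_\beta f_0^{\ell,\beta}$, and

$$f_j(Ay+e)=\beta f_j(y)+f_{j+1}(y)+f_j(e).\tag{1}$$

For integer $y$, an automorphism of $\overline{\mathbb Q}$ that sends $\beta$ to $\alpha$ sends $f_j^{\ell,\beta}(y)$ to $f_j^{\ell,\alpha}(y)$.

We attach a threshold $C_j=C_j^{\ell,\beta}$ to each $f_j$. If $\beta$ belongs to $A_X$, then $f_j(e)=0$, and we take $C_j=0$. If $\beta$ belongs to $A_P$, we take $C_n=0$ and choose rationals by downward induction so that

$$\bigl||\beta|-1\bigr|\,C_j\ \ge\ C_{j+1}+\max_{e\in E}|f_j(e)|+1 .$$

Call $\beta$ *active* if it is real and greater than 1. All other eigenvalues have modulus less than 1. Every eigenvalue has an active conjugate, because its norm is a non-zero integer.

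**The region $\Omega$.** Let $\Omega$ be the set of integer points satisfying $|f_j|\le C_j$ for all $\ell$, all $j$, and all inactive eigenvalues of $A_P$. For such an eigenvalue, if $|f_{j+1}(y)|\le C_{j+1}$, then (1) gives

$$|f_j(Ay+e)|\le\max(|f_j(y)|,C_j)-1 .$$

So $\Omega$ is invariant, and downward induction on $j$ shows that every orbit enters it.

**Colors.** For active $\beta$, the *level* of $(\ell,\beta)$ at $y$ is the largest $j$ with $|f_j(y)|>C_j$, or $-1$ if there is none. The *color* $\kappa(y)$ consists of $y\bmod m$ together with the following data for each such pair:

- the level $j$;
- the sign of $f_j(y)$, if $j\ge0$;
- the exact values $f_i(y)$ for all $i>j$.

If the level is $j\ge0$ and $f_j(y)$ has sign $\sigma$, then (1) gives

$$\sigma f_j(Ay+e)-C_j\ \ge\ \beta\,(\sigma f_j(y)-C_j)>0.\tag{2}$$

The new values of $f_i$ for $i>j$ are determined by the color and $e$, through (1). If some of them exceed their thresholds, the highest such index is the new level, and its sign is known. Otherwise the level is unchanged, and by (2) so is the sign. The new residue is determined because $A$ is an integer matrix. This defines $\delta$, and shows that levels never decrease.

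**Finiteness.** The recorded values for $A_X$ are zero. For a Pisot eigenvalue $\beta$ of $A_P$, a recorded value lies in $\mathbb Q(\beta)$ and becomes an algebraic integer after multiplication by a fixed computable integer. It is bounded by its threshold, and its other conjugates are bounded on $\Omega$. It therefore belongs to a computable finite set.

This gives a finite list of candidate colors. The points of $\Omega$ with a given color are the points of a residue class that lie in a convex semialgebraic set. By (R2) we can compute the set $K$ of colors that occur. If the eigenvalues are rational, then all are active and all $f_j$ are rational, which proves the last claim of the theorem.

**Eventual truth.** Along an orbit in $\Omega$, every level stabilizes. Suppose that the level of $(\ell,\beta)$ stabilizes at $j\ge0$, and put $a_{i,k}=\beta^{-k}f_i(y_k)$. By (1),

$$a_{i,k+1}-a_{i,k}=a_{i+1,k}/\beta+O(\beta^{-k}).$$

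Since $f_{j+1}(y_k)$ is bounded, $a_{j,k}$ converges to some $\gamma$. By (2), $\gamma$ is non-zero and has the recorded sign. Summing $j$ times gives

$$f_0(y_k)\sim\gamma\,k^j\beta^{k-j}/j!\,.$$

The terms $f_0^{\ell,\beta}(y_k)$ for inactive $\beta$, and for pairs whose level stays $-1$, are bounded.

We now obtain $G^a$ by replacing each atom of $G$.

- For an inequality where some $(\ell,\beta)$ has non-negative level in $a$, take the largest such $\beta$. Its term eventually dominates the other terms and $r(u_k)$. Replace the atom by *true* or *false* according to the recorded sign.
- For any other inequality, $a$ records $f_0^{\ell,\beta}(y)$ for every active $\beta$. By conjugation it determines these values for every eigenvalue, and hence determines $\ell(y)$. Substitute that integer.
- For a divisibility atom, substitute the recorded residue.

Each replacement is correct for all large $k$. ∎

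The finiteness argument is where the Pisot condition is needed. If $\beta$ had a second conjugate outside the unit disc, a value could stay below its threshold and still range over an infinite set.

## 5 A termination analysis for almost-linear loops

### 5.1 Deciding termination of tame formulas

A formula $V$ is in **normal form** if its variables split as $(c,y,w,z)$ and its transitions satisfy

$$c'=A_cc+d,\qquad y'=A_yy+e,\qquad w'=A_ww,\qquad z'=A_zz+g,\tag{3}$$

where the errors $\varepsilon=(d,e,0,g)$ that occur form a finite set $\Delta$, and

- the eigenvalues of $A_c$ are contracting;
- $A_y$ and the vectors $e$ form an exponential system;
- the eigenvalues of $A_w$ are positive, and are neither contracting nor algebraic integers;
- $A_z$ is an integer matrix whose only eigenvalue is 1.

The set $\Delta$ is computable by Lemma 2.

**Lemma 4.** *Given an injective model of $F$, one can compute $N\ge1$ and an injective affine map $t$ with integer coefficients such that $t[F^N]$ is in normal form with $g=0$. If the model has rational eigenvalues, then so does the normal form, and one can take $N=2$.*

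*Proof.* Choose $N$ so that the $N$th powers of the periodic real eigenvalues are non-negative, and those of the absorbing eigenvalues are contracting or conjugate to Pisot numbers. The maps $s_i$ and matrices $A_i^N$ form a model of $F^N$. Append a constant coordinate 1 to $s_2$, which makes its update linear.

Decompose both matrices into companion blocks of powers of irreducible polynomials. A block is an integer matrix when its eigenvalues are algebraic integers. Assign contracting blocks to $c$, Pisot blocks to the $A_P$ part of $y$, and blocks with eigenvalue 1 to $z$. The remaining blocks come from $s_2$, so they have positive eigenvalues and no error. Assign the integral ones to the $A_X$ part of $y$, and the others to $w$. Finally, scale the coordinates to clear denominators. ∎

Let $V$ be in normal form. The sum $\sum_j\|A_c^j\|$ has a computable bound, obtained from any power of $A_c$ with norm below $1/2$. So we can compute a finite set $\mathit{Box}$ of integer vectors in which the $c$-component of every run eventually stays. By Lemma 1, the $w$-component of a run satisfies $q(A_w)w=0$ for a monic integer polynomial $q$. Since $q(A_w)$ is invertible, $w=0$.

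For $c\in\mathit{Box}$ and $\varepsilon\in\Delta$, let $G_{c,\varepsilon}(y,z)$ state that $V$ has a transition with error $\varepsilon$ from $(c,y,0,z)$. Apply Theorem 2 to these formulas. Define a system $V^\circ$ whose states are triples $(c,a,z)$ with $c\in\mathit{Box}$, $a\in K$ and $z$ an integer vector. It has a transition

$$(c,a,z)\xrightarrow{\ \varepsilon\ }(A_cc+d,\ \delta(a,e),\ A_zz+g)$$

whenever $G^a_{c,\varepsilon}(z)$ holds and the target is a state.

If $g=0$ throughout $\Delta$, apply (R3) to $A_z$ and each $G^a_{c,\varepsilon}$, with a common period $P$. For each integer vector $z$, define a finite graph $\Gamma_z$ on $\mathit{Box}\times K\times\mathbb Z/P$. It has an edge labeled $\varepsilon$ from $(c,a,i)$ to $(A_cc+d,\delta(a,e),i+1)$ when the target is a vertex and the $i$th formula for $G^a_{c,\varepsilon}$ holds at $z$. The graph $\Gamma_z$ depends only on the truth values of finitely many LIA formulas at $z$.

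**Lemma 5.** *Let $(\varepsilon_k)$ be a sequence in $\Delta$, and let $y_k,z_k$ evolve by (3) from $y_0\in\Omega$ and an integer vector $z_0$. For any sequence $(c_k)$, the following are equivalent:*

1. *some suffix of $(c_k,y_k,0,z_k)$ is a run of $V$ with errors $\varepsilon_k$;*
2. *some suffix of $(c_k,\kappa(y_k),z_k)$ is a run of $V^\circ$ with labels $\varepsilon_k$;*
3. *(when $g=0$) some suffix of $(c_k,\kappa(y_k),k\bmod P)$ is a path in $\Gamma_{z_0}$ with labels $\varepsilon_k$.*

*Proof.* Each condition forces $c_k\in\mathit{Box}$ and $c_{k+1}=A_cc_k+d_k$ for large $k$. The sequence $z_k$ grows polynomially, because $A_z$ is unipotent and the errors are bounded. Only finitely many guards are involved, so Theorem 2 gives the first equivalence and (R3) gives the second. ∎

**Theorem 3.** *Termination of tame formulas is decidable, and every non-terminating tame formula has a linear-recurrent run. It is decidable whether an arbitrary transition formula has a terminating tame abstraction.*

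*Proof.* Let $F$ be tame. The identity on $F$ factors through its reflection, so Theorem 1 supplies an injective model of $F$. Let $V$ be its normal form, which terminates iff $F$ does.

We claim that $V$ has a run iff some $\Gamma_z$ has a cycle. A run has $w=0$ and a suffix with $y\in\Omega$, so Lemma 5 gives an infinite path and hence a cycle. Conversely, a cycle contains a vertex $(c,a,0)$. Choose $y_0$ with $\kappa(y_0)=a$, follow the cycle forever, and apply Lemma 5. The graphs that occur as some $\Gamma_z$ can be listed by LIA satisfiability, so the condition is decidable.

For the second statement, add variables $h$ to $V$. Their old value is unconstrained, and their new value lists the $N$ individual errors $s_1(x_{j+1})-A_1s_1(x_j)$ of the steps just taken, scaled to integers. Since $h'$ is bounded, $h$ can be appended to $c$ with the zero matrix. A cycle now gives a run of $F$ with periodic errors. Its image under $(s_1,s_2)$ satisfies a linear recurrence with a periodic inhomogeneous term, and is thus linear-recurrent. By injectivity, so is the run.

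Finally, a formula has a terminating tame abstraction iff its tame reflection terminates. ∎

### 5.2 The mortal precondition operator

For a formula $V$, let $\mathrm{Asym}(V)$ be the set of states $v_0$ for which there are a run $(v_k)_{k\ge0}$ of the coarse hull $\widehat V$ and a run $(\tilde v_k)_{k\ge k_0}$ of $V$ with $v_k-\tilde v_k\to0$. Every run of $V$ starts in $\mathrm{Asym}(V)$. By Lemma 2, a simulation $V\to V'$ maps $\mathrm{Asym}(V)$ into $\mathrm{Asym}(V')$.

**Lemma 6.** *If $U$ is $\mathbb Q$-tame, then the set of integer points of $\mathrm{Asym}(U^2)$ is effectively LIA-definable.*

The proof is in the appendix. Given $F$ with $\mathbb Q$-tame reflection $\langle U,s\rangle$, define

$$\mathit{mp}^+(F)(x)\ =\ \mathit{mp}(F)(x)\ \lor\ s(x)\notin\mathrm{Asym}(U^2).$$

**Theorem 4 (Soundness and monotonicity).** *The operator $\mathit{mp}^+$ computes an LIA formula, and it is sound and monotone. The formula $\mathit{mp}^+(F)$ is valid whenever $F$ has a terminating $\mathbb Q$-tame abstraction. It is always implied by $\mathit{mp}(F)$, and for some $F$ the converse fails.*

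*Proof.* Computability follows from Theorem 1 and Lemma 6. By (R4), soundness and monotonicity need only be checked for the second disjunct.

A run of $F$ from $x$ gives a run of $U^2$ from $s(x)$, which proves soundness. Suppose $F_1\models F_2$, with reflections $\langle U_1,s\rangle$ and $\langle U_2,t\rangle$. Then $t$ is a simulation $F_1\to U_2$, so $t=\bar ts$ for a simulation $\bar t:U_1\to U_2$. The same map is a simulation $U_1^2\to U_2^2$. Hence $s(x)\in\mathrm{Asym}(U_1^2)$ implies $t(x)\in\mathrm{Asym}(U_2^2)$, which proves monotonicity.

If some $\mathbb Q$-tame abstraction of $F$ terminates, then so does $U$, and $\mathrm{Asym}(U^2)$ is empty. Loop (a) of Example 1 has such an abstraction, while its $\mathit{mp}$ is *false*. ∎

## 6 Limits of the analysis

Say that $F$ is **near** a matrix $A$ if $x'-Ax$ is bounded on $F$. Let $\mathrm{Term}(A)$ be the termination problem for formulas near the fixed matrix $A$. Write $\|\cdot\|$ for the distance to the nearest integer, and for real $\theta>1$ put

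$$\mu(\theta)=\inf_{\xi>0}\ \limsup_{k\to\infty}\|\xi\theta^k\| .$$

This is zero when $\theta$ is Pisot. Dubickas [8] proved that $\mu(3/2)>0.238$. We know of no algorithm that approximates $\mu(3/2)$ to arbitrary precision.

**Theorem 5.** *Let $A$ be a rational matrix each of whose eigenvalues is absorbing or periodic real. (This holds if $A$ has real spectrum.) Let $\nu$ be the number of its eigenvalues that are roots of unity, counted with algebraic multiplicity.*

1. *If $\nu\le1$ and all other eigenvalues are absorbing, then $\mathrm{Term}(A)$ is decidable.*
2. *If $\nu\ge2$, then $\mathrm{Term}(A)$ is undecidable.*
3. *If an eigenvalue $\lambda$ is neither absorbing nor a root of unity, then an oracle for $\mathrm{Term}(A)$ computes $\mu(\theta)$ to any precision, for a non-Pisot $\theta>1$ conjugate to a power of $\lambda$. For positive rational $\lambda$ one can take $\theta=\lambda$.*

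*Moreover, the hypothesis of case 1 holds if and only if every non-terminating formula near $A$ has a linear-recurrent run.*

We do not prove undecidability in case 3. Its difficulty is already visible in one variable. By Mahler's argument [17], termination of

$$\textbf{while } (x\ge1\land x\not\equiv3 \bmod 4)\ \textbf{do } x:=\lceil 3x/2\rceil$$

would imply his conjecture that no $\xi>0$ keeps all fractional parts of $\xi(3/2)^k$ below $1/2$.

Case 1 with $\nu=0$, including the existence of linear-recurrent runs, follows from Theorem 3. The extension to $\nu=1$ is in the appendix. For the other cases we first add control states. A **$B$-program** has states in $Q\times\mathbb Z^d$ for a finite set $Q$, and a transition formula near $B$ for each pair of control states. Its errors are the vectors $z'-Bz$.

**Lemma 7.** *Suppose $A^N\iota=\iota B$, where $\iota$ is an injective rational matrix and $B$ is invertible. From a $B$-program one can compute a formula $F$ near $A$ that terminates iff the program does. If $F$ has a linear-recurrent run, then the program has a run with ultimately periodic errors.*

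*Proof.* Scale $\iota$ so that $A^j\iota$ is integral for $0\le j<N$. Give the pairs $(q,j)$, for $q\in Q$ and $0\le j<N$, distinct codes $\#(q,j)\in\{0,\dots,M-1\}$. Encode a triple $(q,j,z)$ by

$$M A^j\iota z+(\#(q,j),0,\dots,0).$$

This encoding is injective, because each $A^j\iota$ is. Let $F$ take the encoding of $(q,j,z)$ to that of $(q,j+1,z)$ when $j<N-1$. Let it take the encoding of $(q,N-1,z)$ to that of $(q',0,z')$ when the program has a step $(q,z)\to(q',z')$.

Up to bounded terms from the codes, $x'-Ax$ is $0$ or $M\iota(z'-Bz)$. So $F$ is near $A$, and its runs correspond to those of the program.

By Lemma 1, a linear-recurrent run is ultimately periodic modulo $M$, so its codes are too. Subtracting the codes and taking every $N$th state shows that the corresponding sequence of vectors $z$ is linear-recurrent. Its errors are then linear-recurrent and take finitely many values. ∎

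### 6.1 Two roots of unity

Suppose $\nu\ge2$. Some power of $A$ has eigenvalue 1 with multiplicity at least two, so Lemma 7 applies with

$$B=I_2\qquad\text{or}\qquad B=J=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

It is undecidable whether a two-counter machine halts from every configuration [3]. Such a machine is an $I_2$-program, so it remains to simulate it by a $J$-program.

Store the counters as the exponents of 2 and 3 in an integer $n\ge1$. A machine step then has the form $(q,n)\to(q',nu/v)$, with $u,v\in\{1,2,3\}$ and $nu/v$ an integer. Whether a step exists, and the values $q',u,v$, depend only on $q$ and $n\bmod6$.

The program keeps a sign $\sigma$ in its control state. Write $(X,Y)=\sigma z$. A *$b$-step* is

$$X'=X+Y-b,\qquad Y'=Y-2b .$$

It is near $J$ and preserves $X+Y^2/(4b)$.

A round may begin only at a point $(X,Y)=(0,72n)$ with $n\ge1$ from which the machine has a step. The program stores $q',u,v$ and makes $v^2$-steps while $Y>0$. At $Y=0$ it switches to $u^2$-steps, which it makes while $X>0$. At $X=0$ it negates $\sigma$ and is ready for a round in state $q'$. It blocks if either phase overshoots. These changes of control need no extra steps, since transitions can test primed variables.

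Because $2v^2$ divides 72, the first phase ends at $Y=0$ and $X=(72n)^2/(4v^2)$. In the second phase, $X$ stays positive until $Y=-72nu/v$. This value is reached because $2u^2$ divides 72, and there $X=0$. So a round simulates one machine step.

From an arbitrary state, each phase is finite, since $Y$ decreases by at least 2 at every step. Every run therefore reaches the beginning of a round. Hence the program terminates iff the machine halts from every configuration, which proves case 2.

For the last statement of the theorem, take the $J$-program for a machine that increments a counter forever. For $I_2$, take a machine that repeatedly transfers one counter to the other and back, adding one each time. Both have runs. The errors of every run contain arbitrarily long constant blocks but are not eventually constant, so they are not ultimately periodic. Now apply Lemma 7. ∎

### 6.2 Non-absorbing expansion

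Let $\lambda$ be as in case 3. Choose $N$ so that all conjugates of $\lambda^N$ are positive, taking $N=1$ for positive rational $\lambda$. None of them is 1, and not all are less than 1. Let $\theta$ be the least conjugate greater than 1. It is not Pisot, since $\lambda$ is not absorbing.

Let $p$ be the monic minimal polynomial of $\theta$, of degree $d$, and let $|p|$ be the sum of the absolute values of its coefficients. Lemma 7 applies to the companion matrix $B$ of $p$, using the cyclic subspace generated by a non-zero vector in $\ker p(A^N)$.

Choose a rational $r>\theta$ that is smaller than every root of $p$ exceeding $\theta$. Let $\Pi$ be the $B$-program that shifts a window $(x_k,\dots,x_{k+d-1})$ along an integer sequence, subject to

$$0<x_k<x_{k+1}\le rx_k,\qquad |e_k|\le|p|,\qquad\text{where } e=p(S)x .$$

For every $\xi>0$, the integers nearest to $\xi\theta^k$ satisfy these constraints for large $k$. In particular, $\Pi$ has runs.

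**No run has ultimately periodic errors.** Suppose otherwise, and pass to a suffix on which $e$ has period $P$. Since $p$ is coprime to $t^P-1$, there is a periodic rational sequence $\pi$ with $p(S)\pi=e$. The sequence $x-\pi$ is non-zero, has bounded denominators, and is annihilated by $p(S)$.

As $p$ is irreducible, it is the minimal polynomial of this sequence over $\mathbb Q$, and hence over $\mathbb C$. By Lemma 1, $\theta$ is an algebraic integer. Every root of $p$ occurs in the closed form of $x-\pi$, and $x_k=O(r^k)$, so no root exceeds $\theta$. Thus $\theta$ is Pisot, a contradiction. By Lemma 7, this gives the last statement of the theorem in case 3.

**Computing $\mu(\theta)$.** Let $\sum_{j\in\mathbb Z}h_jt^j$ be the Laurent expansion of $1/p$ on the unit circle. By partial fractions, the $h_j$ are computable reals that decay at a computable geometric rate. For a run of $\Pi$, set $e_k=0$ for $k<0$ and put

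$$\tau_k=\sum_jh_je_{k+j}.$$

Then $\tau$ is bounded and $p(S)\tau=e$. So $x-\tau$ is a linear combination of the sequences $\alpha^k$, where $\alpha$ ranges over the roots of $p$. Since $x_k\to\infty$ and $x_k=O(r^k)$,

$$x_k=\xi\theta^k+\tau_k+o(1)\qquad\text{for some }\xi>0.\tag{4}$$

Given positive rationals $a$ and $\eta$, choose finitely supported rationals $\tilde h_j$ with $|p|\sum_j|h_j-\tilde h_j|\le\eta$. Extend $\Pi$ with control states that remember enough recent errors to enforce

$$\Bigl|\sum_j\tilde h_je_{k+j}\Bigr|\le a+\eta .$$

This is possible because the errors lie in a finite set.

If the extended program has a run, then $|\tau_k|\le a+2\eta$ for large $k$, and (4) gives $\mu(\theta)\le a+2\eta$.

Conversely, suppose $\mu(\theta)<a$. Choose $\xi$ with $\limsup\|\xi\theta^k\|<a$. After multiplying $\xi$ by a power of $\theta$, the nearest integers form a run of $\Pi$. Equation (4) then holds with this same $\xi$, so $\limsup|\tau_k|<a$. Hence a suffix is a run of the extended program.

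Query the oracle for $a=\eta,2\eta,\dots$. The first $a$ giving a non-terminating program exists because $\mu(\theta)\le1/2$, and it satisfies $a-\eta\le\mu(\theta)\le a+2\eta$. ∎

## 7 Related work

*Termination of linear loops.* For exact affine updates and conjunctive guards, termination is decidable over the reals [18], the rationals [6] and the integers [12]. Frohn, Hark and Giesl [9] allow Boolean guards when the spectrum is real. Zhu and Kincaid [21] allow all LIA guards when it is rational, and note an extension to periodic rational spectra. Bozga, Iosif and Konečný [5] treat octagonal relations and classes of exact affine updates. Theorem 3 covers the integer linear loops of [9, 21] and adds state-dependent, nondeterministic errors in any dimension. We know of no earlier decision procedure for this class.

For loops given by a conjunction of linear constraints, termination was recently shown to be decidable over the reals [14] and the rationals [19], and undecidable over the integers [13]. The proof in [13] computes squares by letting one variable accumulate a counter, and the $b$-steps of Section 6.1 use the same device. Leike and Heizmann [16] use exponential-polynomial runs as witnesses of non-termination. Wang and Tan [19] exhibit a constraint loop that has integer runs but no linear-recurrent one. Their loop is near a matrix with eigenvalues $(-1\pm\sqrt{17})/2$, which falls under case 3. Theorem 5 determines exactly which real-spectrum matrices admit this behavior under LIA guards.

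*Linear abstractions.* The use of reflections for termination, their construction in the dual space, and the derivation of monotonicity from the universal property all come from [21]. So does the observation that exact non-integral components vanish along integer runs. Cyphert and Kincaid [7] construct reflections for solvable polynomial dynamics. Both works extract equations from a loop, whereas Theorem 1 also uses bounded quantities. The linear algebra in Lemma 3 is a form of pole placement from geometric control theory [20].

*Rounding and numeration.* Baier et al. [1] decide point-to-point reachability for rounded linear systems with no eigenvalue of modulus 1. Our thresholds $C_j$ follow their radii for Jordan blocks. In their problem an orbit that escapes can be discarded, whereas termination requires following it through all later inequality and divisibility tests. This is why the eigenvalue $3/2$ is harmless there and hard here. The finiteness argument in Theorem 2 is the one behind Frougny's automata for Pisot numeration [10]. Berend and Frougny [2] proved a converse in that setting, and the last statement of Theorem 5 is an analogue for loops.

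## A Proofs

### A.1 Proof of Lemma 6

Let $V=t[U^2]$ be the normal form from Lemma 4. The construction in Lemma 2 gives $\widehat V=t[\widehat{U^2}]$. Since $t$ is injective, $\mathrm{Asym}(U^2)=t^{-1}(\mathrm{Asym}(V))$. It therefore suffices to treat $V$. Write (3) as $v'=Av+\varepsilon$, in dimension $n$.

*Runs of the coarse hull.* Since $v'-Av$ is bounded on $V$, we have $L_V=\{(v,Av):Cv=0\}$ for a computable matrix $C$. Hence

$$\widehat V=\{(v,Av+\varepsilon):(Cv,\varepsilon)\in T\}$$

for a computable finite set $T$. Put $Ov=(Cv,CAv,\dots,CA^{n-1}v)$. By the Cayley–Hamilton theorem, $OA=A'O$ for some matrix $A'$. Along a run of $\widehat V$,

$$CA^jv_k=Cv_{k+j}-\sum_{i<j}CA^{j-1-i}\varepsilon_{k+i},$$

so $Ov_k$ lies in a computable finite set. Form a graph $\Theta$ on this set, with an edge labeled $\varepsilon$ from $o$ to $A'o+O\varepsilon$ when the target is a vertex and the first block of $o$, paired with $\varepsilon$, lies in $T$. An error sequence defines a run of $\widehat V$ from $v_0$ iff it labels a path of $\Theta$ from $Ov_0$.

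*Asymptotic runs.* Take such a run $(v_k)$ from an integer state $v_0=(c_0,y_0,w_0,z_0)$. Here $\Omega$ contains every integer point. We claim that $(v_k)$ is asymptotic to a run of $V$ iff $w_0=0$ and condition 1 of Lemma 5 holds for some sequence $(\tilde c_k)$.

Suppose the two runs are asymptotic. Their errors eventually agree, because $\Delta$ is finite. Their $y$- and $z$-components eventually agree, because these are integer vectors. Also $A_w^kw_0\to0$, which forces $w_0=0$, since the eigenvalues of $A_w$ are rationals greater than 1.

Conversely, under the stated conditions the two runs eventually differ only in $c$. That difference is multiplied by $A_c$ at each step, and so tends to zero.

*Definability.* By Lemma 5, $v_0\in\mathrm{Asym}(V)$ iff $w_0=0$ and there is a finite word over $\Delta$, of some length $k$, such that

- it leads in $\Theta$ from $Ov_0$ to a vertex $o$, and under $\delta$ from $\kappa(y_0)$ to a color $a$; and
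- for some $c\in\mathit{Box}$, the product of $\Theta$ and $\Gamma_{z_0}$, synchronized on labels, has an infinite path from $(o,(c,a,k\bmod P))$.

This is a finite graph search that depends only on the vertex $Ov_0$, the color $\kappa(y_0)$ and the graph $\Gamma_{z_0}$. Each has finitely many possible values, and each value is specified by a computable LIA formula. ∎

### A.2 Case 1 of Theorem 5 with $\nu=1$

The root of unity has multiplicity one, so it is $\pm1$. Apply the decomposition in Lemma 4 to a suitable even power of $A$, without adding a constant coordinate. This gives a normal form in which $w$ and $A_X$ are absent and $z$ is a single variable with $z'=z+g$. Record the individual errors in $c$, as in the proof of Theorem 3. By Lemma 5 and the surjectivity of $\kappa$, the given formula has a run iff $V^\circ$ does.

The guards of $V^\circ$ are LIA formulas in one variable. Choose $m$ and $T\ge\max|g|$ so that, for $|z|>T$, their truth depends only on the sign of $z$ and on $z\bmod m$. Every run of $V^\circ$ is of one of two kinds.

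- It visits $[-T,T]$ infinitely often. Then one of finitely many states is reachable from itself by a non-empty path. This is decidable, because $V^\circ$ is a one-counter system and hence a pushdown system [4].
- It eventually stays above $T$, or eventually stays below $-T$. Then the finite graph on triples $(c,a,z\bmod m)$ for that side has a cycle whose total increment is non-negative, or non-positive, respectively. It suffices to inspect simple cycles.

Conversely, a cycle of the first kind can be repeated forever. So can a cycle of the second kind, starting sufficiently far from zero. This decides termination. In both cases we obtain a run of $V^\circ$ with periodic $c$, and hence a run of the original formula with periodic errors. That run is linear-recurrent. ∎
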